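# Limits to inference on varying coefficients with many spatial lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta, Qu, Srisuma and Zhang (2025) study Wald tests on varying coefficients in a spatial autoregression with $d$ parameters and $n$ observations, under the condition $d^3/n\to0$. We find how many spatial lags any test can tolerate. The errors are Gaussian, the weight matrices may be signed and have bounded absolute row and column sums, and there are of order $d$ instruments, strong in the population. For a fixed number of restrictions, and in the worst case over designs, root-$n$ inference is possible up to $d=n^{1/3}$ under unknown error spatial dependence, and up to $d=n^{1/2}$ under independent errors with known variance. With exactly $d$ instruments the limits become $n^{1/2}$ and $n^{2/3}$. All four exponents are sharp. At the last limit the detectable signal jumps. A corrected Wald test has its usual size and root-$n$ local power whenever $d=o(n^{2/3})$, but there are designs with $d\asymp n^{2/3}$ in which no test detects a coefficient of size $n^{-1/3}$.

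## 1 Introduction

This paper asks how many spatial lags a regression can contain before inference on its varying coefficients breaks down. Gupta, Qu, Srisuma and Zhang (2025), henceforth GQSZ, expand the varying coefficients in a series, estimate a higher-order spatial autoregressive (SAR) model by two-stage least squares (2SLS), and apply a Wald test to the series coefficients. They let the number of spatial weight matrices diverge, and they allow error dependence of the Kelejian and Prucha (2007) type. Each of their theorems on limit distributions assumes $d^3/n\to0$, where $d$ counts all parameters. This condition could reflect the proof, the statistic or the testing problem itself.

SAR models of increasing order have been studied by Gupta and Robinson (2015, 2018) and Gupta (2018, 2023), who give sufficient rate conditions for particular procedures. Liu and Lee (2013) correct the many-instrument bias of 2SLS in a SAR model with a fixed number of parameters, in the tradition of Nagar (1959) and Bekker (1994). Kolesár, Min, Wang and Zhang (2026) treat many instruments and many restrictions under clustering. We know of no earlier bound on the number of spatial lags that applies to every test.

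We obtain such bounds and show that they are attained. Let the errors be Gaussian, the number of restrictions be fixed, and the $J$ instruments be strong in the population. Below each exponent in the following table, root-$n$ inference is possible in every design. Above it, there is a design in which it is impossible.

| Errors | $d\le J=O(d)$ | $J=d$ |
|---|---|---|
| Unknown spatial dependence | $n^{1/3}$ | $n^{1/2}$ |
| Independent, known variance | $n^{1/2}$ | $n^{2/3}$ |

The second column makes the stronger assumption, because the researcher must know $d$ instruments that suffice on their own.

The upper left entry shows that no test improves on the exponent of GQSZ in their model with error dependence. With independent errors their statistic still fails at $n^{1/3}$, but an iterated bias correction reaches the limits in the second row. At the lower right entry, the worst-case detectable signal jumps from order $n^{-1/2}$ to order at least $n^{-1/3}$. This happens in a Gaussian parametric model whose Fisher information is at least of order $n$ in every direction. The exponent $2/3$ is familiar from Portnoy (1988), where it governs the distribution of a likelihood ratio statistic. Here it limits every test.

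The jump has a simple explanation. The mean of a SAR model is nonlinear in the lag coefficients, so $d$ coefficients of size $n^{-1/2}$ can together shift another estimate by $d/n$. To remove the shift one must separate these coefficients from noise, which requires the covariance of the outcomes. That covariance also depends on the lag coefficients. Although each weight matrix is bounded, a combination of them with coefficients of unit length can have norm $\sqrt d$. The shift can therefore alter the covariance by $d^{3/2}/n$. Once this quantity is of order one, the two effects can conceal each other.

Several ingredients are borrowed. Hiding random means in an unknown variance goes back to the incidental parameter problem of Neyman and Scott (1948), and Marteau and Sapatinas (2016) show that unknown noise correlation slows signal detection. Our first design embeds a many-weak-instruments problem, of the kind analysed by Mikusheva and Sun (2022), in a strongly identified SAR model. Our upper bound at $n^{2/3}$ uses the second-order Stein formula of Bellec and Zhang (2021). Its new ingredient is that the noise in the first stage may have a diverging norm while its *square* is negligible.

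The scope of the results is as follows. The examples use signed weights, which GQSZ permit. GQSZ state instrument strength for the sample rather than the population, and the two forms agree when $d^2/n\to0$. The exponents in the first row are sharp under either form, while the lower bounds in the second row need the population form. The theorems also allow the number of restrictions to diverge, at the rates stated in them.

Section 2 sets up the model and studies the uncorrected statistic. Section 3 gives the lower bounds under error dependence. Sections 4 and 5 treat independent errors, with general and with exactly identifying instruments. Section 6 concludes. The examples and all proofs are in the appendices.

## 2 Higher-order spatial autoregression with many lags

Consider the model
$$
y=\sum_{j=1}^{d_\lambda}\lambda_jW_jy+X\beta+\Psi\alpha+\epsilon=L\xi+\epsilon, \tag{2.1}
$$
where $L=[W_1y,\dots,W_{d_\lambda}y,X,\Psi]$ and $\xi=(\lambda',\beta',\alpha')'\in\mathbb R^d$. The $p$ columns of $\Psi$ are regressors multiplied by basis functions of an index $z_i$, so that $\alpha$ holds the series coefficients of a varying coefficient $\delta(z)$. The null hypothesis is $H_0:\alpha=0$. Let $K$ be an $n\times J$ instrument matrix. We call $(W_1,\dots,W_{d_\lambda},X,\Psi,K)$ the *design*. It is known and nonrandom. All quantities may depend on $n$.

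We omit the series approximation error. It is zero under $H_0$, and an error vector whose norm tends to zero, as GQSZ assume, changes the law of $y$ by $o(1)$ in total variation under Assumption 2.1 below.

Write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Let $\|A\|_\#$ be the largest absolute row or column sum of $A$, so that $\|A\|\le\|A\|_\#$. Let $P_A$ be the projection on the columns of $A$, and $e_j$ the $j$-th unit vector. Set $W_j=0$ for $d_\lambda<j\le d$, and for $x\in\mathbb R^d$ define
$$
W(x)=\sum_{j=1}^dx_jW_j,\quad S(x)=I-W(x),\quad S=S(\xi),\quad G_j=W_jS^{-1},\quad G(x)=W(x)S^{-1}.
$$

### 2.1 Test statistic

Let $\hat Z=P_KL$ and $F=\hat Z(\hat Z'\hat Z)^{-1}$. The 2SLS estimator is $\hat\xi=F'y$. Let $R$ select $\alpha$ from $\xi$, and put $\hat\Omega=RF'FR'$. For any estimator $\bar\alpha$ define
$$
\mathscr W(\bar\alpha)=\bar\alpha'\hat\Omega^{-1}\bar\alpha,\qquad \mathbb W(\bar\alpha)=\frac{\mathscr W(\bar\alpha)-p}{\sqrt{2p}}.
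$$
Then $\mathbb W(\hat\alpha)$ is the baseline statistic of GQSZ. We use the standard normalization for their quadratic form and for the first-stage matrix in their Assumption 2.4. As printed, each differs from it by a factor $n$.

The population counterparts are
$$
Z=P_K\,\mathrm EL,\quad \bar F=Z(Z'Z)^{-1},\quad \Omega=R\bar F'\bar FR',\quad \zeta=\bar F'\epsilon,\quad Q=P_K-P_Z .
$$

### 2.2 Asymptotic properties

The constant $C_0$ below does not depend on $n$. The letter $C$ denotes constants that may change from line to line.

**Assumption 2.1.** $\epsilon=Bv$ with $v\sim N(0,I_n)$ and $\|B\|_\#\le C_0$. The eigenvalues of $\Sigma=BB'$ are at least $1/C_0$.

**Assumption 2.2.** Each $W_j$ has zero diagonal and $\|W_j\|_\#\le C_0$. Also $\|S^{-1}\|_\#\le C_0$, and the entries of $K$ and $\mathrm EL$ are at most $C_0$ in absolute value.

**Assumption 2.3.** $d\le J\le C_0d$, and the eigenvalues of $K'K/n$, $\Psi'\Psi/n$ and $Z'Z/n$ lie in $[1/C_0,C_0]$.

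For a given design, we call $(\xi,B)$ *admissible* if these assumptions hold. Our positive results hold along every sequence of designs and admissible values, and hence uniformly.

GQSZ bound the eigenvalues of $\hat Z'\hat Z/n$ in probability instead of those of $Z'Z/n$. We call this the *sample form* of Assumption 2.3. Since
$$
\mathrm E\|\hat Z-Z\|_F^2=\sum_j\|P_KG_jB\|_F^2\le Cd^2, \tag{2.2}
$$
the two forms are equivalent when $d^2/n\to0$.

**Theorem 2.1.** Let Assumptions 2.1–2.3 hold and $d^2/n\to0$. Let $b$ have entries $b_j=\operatorname{tr}(QG_j\Sigma)$. Then
$$
\big|\hat\xi-\xi-\zeta-(\hat Z'\hat Z)^{-1}b\big|=O_p(d/n).
$$
In particular, for fixed $p$, $|\hat\alpha-\alpha|=O_p\big(n^{-1/2}+(J-d)\sqrt d/n\big)$.

Thus 2SLS is root-$n$ consistent for a fixed number of coefficients if $d^3=O(n)$, or if $J=d$ and $d^2/n\to0$.

Our negative results use two families of designs, constructed in Appendix A. In all of these results $D\to\infty$ is a sequence of powers of four with $D=o(n)$, and $1\le p\le D$. Both designs have $2D$ spatial lags and one column in $X$, so $d=2D+1+p\asymp D$. *Design I* has $J=d+D$ instruments and *Design II* has $J=d$.

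**Theorem 2.2.** Let $D^2/n\to0$. In Design I there are admissible values with $\alpha=0$ and $B=I$ at which the following hold.

(i) If $p$ is fixed and $D^3/n\to\tau<\infty$, then $\mathscr W(\hat\alpha)\overset d\to\chi^2_p(4\tau)$.

(ii) If $D^3/(n\sqrt p)\to\infty$, then $\mathbb W(\hat\alpha)\to\infty$ in probability.

Hence, however slowly $d^3/n$ diverges, there is a sequence $p\to\infty$ for which the test rejects a true null with probability tending to one.

## 3 Error spatial dependence

We now turn from one statistic to all tests.

**Definition 1.** A sequence $a>0$ is *undetectable* in a sequence of designs if, for some $C_0$, there are two priors on admissible values with the following properties. The first has $\alpha=0$, the second has $\alpha=ae_1$, and the total variation distance between the two marginal laws of $y$ tends to zero.

In that case, a test whose size over admissible null values is at most a given level has power at most that level plus $o(1)$ at some admissible value with $\alpha=ae_1$. In our designs this alternative is the constant function $\delta(z)=a$.

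**Theorem 3.1.**

(i) If $D^2=O(n)$, every $a=o(d^{3/2}/n)$ is undetectable in Design I.

(ii) If $D\log n/n\to0$, every $a=o(d/n)$ is undetectable in a version of Design II.

In both cases there are distances and bandwidths for which Assumption 3.4 of GQSZ holds. The sample form of Assumption 2.3 holds in (ii), and it holds in (i) when $D^2/n\to0$.

The local alternatives of GQSZ have length of order $p^{1/4}/\sqrt n$. By (i), alternatives of this length are undetectable when $d^3/(n\sqrt p)\to\infty$ and $d^2=O(n)$. The exponent in their condition $d^3/n\to0$ is therefore a feature of the testing problem. Theorem 2.1 shows that, for fixed $p$ and $d^2/n\to0$, uncorrected 2SLS attains the rate in (i) whenever that rate exceeds $n^{-1/2}$.

The errors in these examples are correlated only within known clusters, and the absolute row sums of $\Sigma-I$ tend to zero. The distances are not Euclidean. Imposing a particular geometry shrinks the class of covariances and may change the exponents.

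## 4 Independent errors

In this section and the next, $B=I$ is known, as in the baseline model of GQSZ.

### 4.1 Test statistic

Let $\hat Q=P_K-P_{\hat Z}$, and let $\hat b(x)$ have entries $\operatorname{tr}\{\hat QW_jS(x)^{-1}\}$. Starting from $\hat\xi$, iterate the map
$$
\mathcal T_1(x)=\hat\xi-(\hat Z'\hat Z)^{-1}\hat b(x), \tag{4.1}
$$
and call the limit $\tilde\xi$. Here and below, we use $\hat\xi$ if the iteration is undefined or does not converge. The test statistic is $\mathbb W(\tilde\alpha)$. A single step of (4.1) is a correction of the kind used by Liu and Lee (2013).

### 4.2 Asymptotic properties

The benchmark is $\mathscr W_0=(\alpha+R\zeta)'\Omega^{-1}(\alpha+R\zeta)$, which has the $\chi_p^2(\alpha'\Omega^{-1}\alpha)$ distribution.

**Definition 2.** An estimator $\bar\alpha$ has *Property O* if $\sqrt n\,|\bar\alpha-\alpha-R\zeta|=o_p(1)$ and, whenever $n|\alpha|^2=O(p)$, also $\mathscr W(\bar\alpha)-\mathscr W_0=o_p(\sqrt p)$.

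For fixed $p$, Property O gives the usual chi-square size and local power. For $p\to\infty$, it gives $\mathbb W(\bar\alpha)\overset d\to N(0,1)$ under $H_0$, and $\mathbb W(\bar\alpha)\overset d\to N(2^{-1/2},1)$ when $\alpha'\Omega^{-1}\alpha=\sqrt p$. These are the limits in Theorem 2.2 of GQSZ.

**Theorem 4.1.** Let Assumptions 2.1–2.3 hold with $B=I$, and let $d^2/n\to0$. Then the iteration (4.1) converges with probability tending to one, and $|\tilde\xi-\xi-\zeta|=O_p(d/n)$. If $pd^2/n\to0$, then $\tilde\alpha$ has Property O.

**Theorem 4.2.** If $D^3=O(n^2)$, every $a=o(d/n)$ is undetectable in Design I, with $B=I$ under both priors.

In this range, root-$n$ alternatives are thus undetectable once $d^2/n\to\infty$. The sample form of Assumption 2.3 then fails in this example, because the largest eigenvalue of $\hat Z'\hat Z/n$ diverges.

## 5 Exactly identifying instruments

When $J=d$ we have $\hat Q=0$, so (4.1) makes no correction. A bias of order $d/n$ remains, and it matters once $d$ reaches $\sqrt n$.

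### 5.1 Test statistic

Now $F=K(L'K)^{-1}$. Let $f_j$ be its $j$-th column. Starting from $\hat\xi$, iterate the map
$$
\mathcal T_2(x)=\hat\xi+F'h(x),\qquad h(x)=\sum_{j=1}^{d_\lambda}W_jS(x)^{-1}f_j, \tag{5.1}
$$
and call the limit $\check\xi$. The test statistic is $\mathbb W(\check\alpha)$, with the same matrix $\hat\Omega$ as before.

### 5.2 Asymptotic properties

**Theorem 5.1.** Let Assumptions 2.1–2.3 hold with $B=I$ and $J=d$, and let
$$
\frac{p^2d}{n}+\frac{pd^3}{n^2}\to0 . \tag{5.2}
$$
Then the iteration (5.1) converges with probability tending to one, and $\check\alpha$ has Property O.

For fixed $p$, condition (5.2) is $d=o(n^{2/3})$. Since $p\le d$, the rate conditions of Theorems 4.1 and 5.1 both follow from $d^3/n\to0$.

**Theorem 5.2.** Let $\liminf D^3/n^2>0$ and $D\log n/n\to0$. Every $a=O(d/n)$ is undetectable in a version of Design II, with $B=I$ under both priors. The null prior is a point mass at which $\lambda=0$.

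Taking $d\asymp n^{2/3}$ gives the jump to $n^{-1/3}$. The Fisher information for $\xi$ is at least $Z'Z\succeq nI/C_0$ at every admissible value, so the Cramér–Rao bound gives no sign of it. The sample form of Assumption 2.3 again fails in this example. Also, $\sum_j|\lambda_j|$ is unbounded under the alternative, although $\|S\|_\#$ and $\|S^{-1}\|_\#$ are bounded.

**Corollary 5.1.** Fix $p$ and $\varrho\in(0,1)$. Choose a cell of the table in Section 1, and let $\varrho^*$ be its exponent.

(i) If $\varrho<\varrho^*$, then in every sequence of designs of that cell with $d\asymp n^\varrho$, some estimator of $\alpha$ has error $O_p(n^{-1/2})$ uniformly over admissible values. Hence $H_0$ can be tested against $|\alpha|\ge a$ with vanishing error probabilities whenever $\sqrt n\,a\to\infty$.

(ii) If $\varrho>\varrho^*$, there are designs of that cell with $d\asymp n^\varrho$ in which $n^{-1/2+\eta}$ is undetectable for some $\eta>0$.

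## 6 Conclusion

The cubic condition on the number of parameters has the best possible exponent when error dependence is unknown and the model may be overidentified. Independent errors raise the exponent to $1/2$, as do exactly identifying instruments, and together they raise it to $2/3$.

We have not determined the minimax rates beyond these limits, except in the range covered by Theorems 2.1 and 3.1(i). The limits for nonnegative weights remain open, as do the limits for independent errors under the sample form of Assumption 2.3. The expansions in Theorems 2.1 and 4.1 use only independence and bounded fourth moments of the entries of $v$, whereas the proof of Theorem 5.1 relies on normality.

## Appendix A: Two designs

Let $D=4^r$ and $m=D\lfloor n/(5D)\rfloor$, so that $5m/n\to1$. Form five blocks of $m$ units, numbered $0,\dots,4$. Any remaining units have no links, and their regressors and instruments are zero. Let $\mathbf 1=\mathbf 1_m$ be the vector of ones and $u=\mathbf 1_D/\sqrt D$. Define the $m\times D$ matrix
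$$
H=(\mathbf 1_4\mathbf 1_4'-2I_4)^{\otimes r}\otimes\mathbf 1_{m/D}.
$$
Its columns $H_j$ have entries $\pm1$, and $H'H=mI$ and $Hu=\mathbf 1$. The matrix $P=HH'/m$ averages within $D$ groups of equal size, so $\|P\|_\#=1$.

Let $X$ be the indicator of block 0. Let $\Psi$ vanish outside block 4. Within that block its columns are the first $p$ of the functions $1,\sqrt2\cos\pi z,\sqrt2\cos2\pi z,\dots$, evaluated at $z_i=(i-1/2)/m$. Then $\Psi'\Psi=mI$.

Write $[M]_{ik}$ for the $n\times n$ matrix with $M$ in block $(i,k)$ and zeros elsewhere. For $j=1,\dots,D$, set
$$
\begin{aligned}
W_j&=\frac1m\Big(\ell_1[H_j\mathbf 1']_{10}+\ell_2[H_j\mathbf 1']_{20}-\iota[\mathbf 1H_j']_{31}\Big),\\
W_{D+j}&=\omega\big(A_{12}[P]_{12}+A_{21}[P]_{21}\big)+\frac1m\Big[\Big(H_j-\frac{1-\iota}{\sqrt D}\mathbf 1\Big)\mathbf 1'\Big]_{30}-\frac{\gamma}{m\sqrt D}[\mathbf 1\mathbf 1']_{40}.
\end{aligned}
$$

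**Design I** has
$$
\iota=0,\qquad\omega=\gamma=1,\qquad\ell=\begin{pmatrix}1\\0\end{pmatrix},\qquad A=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
$$
The instruments are $X$, $\Psi$, and the vectors $H_j$ placed separately in each of blocks 1, 2 and 3.

**Design II** has
$$
\iota=1,\qquad\ell=\begin{pmatrix}1\\-1/2\end{pmatrix},\qquad A=\begin{pmatrix}0&1\\-1/2&0\end{pmatrix}.
$$
A version of it is a choice of bounded sequences $\omega$ and $\gamma$. The instruments are $X$, $\Psi$, the vectors $H_j$ in block 3, and the vectors $(H_j',-4H_j')'/\sqrt{17}$ in blocks 1 and 2 jointly.

In both designs $K'K=mI$. For a positive definite $2\times2$ matrix $\Gamma$, let $B=I+(\Gamma^{1/2}-I_2)\otimes P$ on blocks 1 and 2, and let $B$ be the identity elsewhere. Thus $\Gamma=I_2$ gives $B=I$.

Write $\lambda=(\phi',\mu')'$ with $\phi,\mu\in\mathbb R^D$, and put
$$
c=u'\mu,\qquad t=\omega\sqrt D\,c,\qquad g=(I_2-tA)^{-1}\ell .
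$$
Note that $\det(I_2-tA)\ge1$. With $y^{(i)}$ denoting block $i$ of $y$, define
$$
s=\frac{\mathbf 1'y^{(0)}}{\sqrt m},\quad Y_j=\frac{(H_j'y^{(1)},\,H_j'y^{(2)})'}{\sqrt m},\quad U=\frac{H'y^{(3)}}{\sqrt m},\quad T=\frac{\Psi'y}{\sqrt m}.
$$
These are orthonormal coordinates, and in them (2.1) reads
$$
\begin{aligned}
s&=\sqrt m\,\beta+\varepsilon_0,\\
Y_j&=s\phi_j\ell+tAY_j+\varepsilon_j,\qquad j=1,\dots,D,\\
U&=s\{\mu-(1-\iota)cu\}-\iota u\sum_j\phi_jY_{j1}+\varepsilon_U,\\
T&=\sqrt m\,\alpha-\gamma sc\,e_1+\varepsilon_T .
\end{aligned}\tag{A.1}
$$
The errors are independent. We have $\varepsilon_j\sim N(0,\Gamma)$ for $1\le j\le D$, and the other errors are standard normal. The component of $y$ orthogonal to these coordinates is independent of them and has a fixed law.

From now on the true values have $\beta=1$, $\mu=cu$ and $\alpha=\alpha_1e_1$. In particular,
$$
\mathrm E(s^2/m-1)^2\le C/m. \tag{A.2}
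$$

**Lemma A.1.** Let $c$, $t$ and $\alpha_1$ be bounded, and let $\|\Gamma-I_2\|\le1/2$. Then $(\xi,B)$ is admissible, for a fixed $C_0$, in each of the following cases.

(i) In Design I, $1/2\le\sqrt D|\phi|\le2$.

(ii) In Design II, $\max_i|(H\phi)_i|\le1$, and either $\omega=0$, $\phi=0$ or $t=1$.

*Proof.* The conditions on $B$, $W_j$, $K$ and $\Psi$ hold by construction. In both cases $\max_i|(H\phi)_i|\le2$, and $H\mu=c\mathbf 1$. Hence $\|W(\xi)\|_\#\le C$. In the ordering $0,\{1,2\},3,4$, the matrix $S$ is block lower triangular. Its only diagonal block other than an identity is $I-tA\otimes P$, whose inverse is $I+\{(I_2-tA)^{-1}-I_2\}\otimes P$. Therefore $\|S^{-1}\|_\#\le C$, and $\mathrm Ey$ and $\mathrm EL$ have bounded entries.

It remains to check $Z'Z/n$. We have $\mathrm Es=\sqrt m$ and $\mathrm EY_j=\sqrt m\,\phi_jg$. Take a direction $\dot\xi=(\dot\phi,\dot\mu,\dot\beta,\dot\alpha)$ and let $\dot c=u'\dot\mu$. The coordinates of $m^{-1/2}(\mathrm EL)\dot\xi$ are
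$$
\dot\beta,\qquad \dot\phi_j\ell+\omega\sqrt D\,\dot c\,\phi_jAg,\qquad \dot\mu-(1-\iota)\dot cu-\iota g_1(\phi'\dot\phi)u,\qquad \dot\alpha-\gamma\dot c\,e_1. \tag{A.3}
$$
We must show that, after projection on the instruments, this linear map of $\dot\xi$ is bounded and has a bounded left inverse.

In Design I the projection retains every coordinate, and $Ag=(-t,1)'/(1+t^2)$. The map is bounded because $\sqrt D|\phi|\le2$. The second entries of the $D$ pairs form the vector $\dot c\sqrt D\phi/(1+t^2)$, which determines $\dot c$ boundedly because $\sqrt D|\phi|\ge1/2$. The other coordinates then determine $\dot\phi$, $\dot\mu$, $\dot\beta$ and $\dot\alpha$ boundedly.

In Design II the projection multiplies each pair by $(1,-4)/\sqrt{17}$. At $t=1$ we have $g=(1/3,-2/3)'$ and $Ag=(-2/3,-1/6)'$, so $(1,-4)Ag=0$. In each of the three subcases the $j$-th pair therefore becomes $3\dot\phi_j/\sqrt{17}$. Since $|\phi|=|H\phi|/\sqrt m\le1$, the map is bounded, and we recover $\dot\beta$, $\dot\phi$, $\dot\mu$ and $\dot\alpha$ boundedly in that order. ∎

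We compare two hypotheses, indexed by $k=0,1$. Under hypothesis $k$,
$$
\alpha_1=ka,\qquad c=c_k,\qquad\Gamma=\Gamma_k,\qquad\phi\sim N(0,\sigma_k^2I_D).
$$
Let $t_k=\omega\sqrt Dc_k$. Given $s$, the $Y_j$ are independent $N(0,\Xi_k(s))$ vectors, where
$$
\Xi_k(s)=(I_2-t_kA)^{-1}(\sigma_k^2s^2\ell\ell'+\Gamma_k)(I_2-t_kA')^{-1}.
$$

**Lemma A.2.** Suppose that $c_k$ and $t_k$ are bounded, $\|\Gamma_k-I_2\|\le1/2$, and $a=\gamma(c_1-c_0)\to0$. Suppose also the following.

(i) In Design I, $\sigma_0=\sigma_1=1/D$.

(ii) In Design II, $D\log n/n\to0$, $\sigma_0=c_0=0$, $\sigma_1^2\le1/m$, either $\omega=0$ or $t_1=1$, and $c_1=g_1D\sigma_1^2$ with $g$ evaluated at $t_1$.

If
$$
D\,\mathrm E\|\Xi_1(s)-\Xi_0(s)\|_F^2\to0, \tag{A.4}
$$
then $a$ is undetectable.

*Proof.* We bound the Kullback–Leibler divergence of the marginal law under $k=1$ from that under $k=0$, using the chain rule. The law of $s$ is the same under both.

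The eigenvalues of $\Xi_k(s)$ are bounded away from zero. With $\Delta=\Xi_1-\Xi_0$, the divergence between $N(0,\Xi_1)$ and $N(0,\Xi_0)$ is at most the symmetrized divergence
$$
\tfrac12\operatorname{tr}(\Delta\Xi_0^{-1}\Delta\Xi_1^{-1})\le C\|\Delta\|_F^2.
$$
By (A.4), the $Y_j$ contribute $o(1)$.

Given $(s,Y,\phi)$, the vector $(U,T)$ is normal with identity covariance. The means of $T$ under the two hypotheses differ by $a(\sqrt m-s)e_1$. The mean of $U$ is $\nu u$, where
$$
\nu=\iota\Big(sc-\sum_j\phi_jY_{j1}\Big).
$$
Under $k=0$ we have $\nu=0$, so the conditional law of $(U,T)$ does not depend on $\phi$. By convexity of the divergence, $(U,T)$ contributes at most $(a^2+\mathrm E_1\nu^2)/2$.

In Design I, $\nu=0$. In Design II, under $k=1$,
$$
\nu=sg_1(D\sigma_1^2-|\phi|^2)-\sum_j\phi_j\,e_1'(I_2-t_1A)^{-1}\varepsilon_j,
$$
so $\mathrm E_1\nu^2\le C(mD\sigma_1^4+D\sigma_1^2)\le CD/m\to0$. Pinsker's inequality now shows that the total variation distance tends to zero.

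Finally, condition each prior on the event for $\phi$ in Lemma A.1. In Design I this event has probability tending to one by the law of large numbers. In Design II its complement has probability at most $2D\exp\{-m/(2D)\}\to0$. Conditioning changes each marginal law by $o(1)$ and makes the priors admissible. ∎

## Appendix B: Proofs of theorems

Let $V=L-\mathrm EL=[G_1\epsilon,\dots,G_d\epsilon]$, so that $Vx=G(x)\epsilon$. The assumptions give $\|G_j\|\le C$ and $\|\bar F\|\le Cn^{-1/2}$. We repeatedly use the identity
$$
S(x)^{-1}-S(\bar x)^{-1}=S(x)^{-1}W(x-\bar x)S(\bar x)^{-1}, \tag{B.1}
$$
and the fact that $\|S(x)^{-1}\|\le2C_0$ whenever $\|W(x-\xi)\|\le1/(2C_0)$.

**Lemma B.1.** Let $A_1$ and $A_2$ be nonrandom matrices with $n$ rows, where $A_1$ has at most $C_0d$ columns and $A_2$ has $d$ columns. Then
$$
\mathrm E|A_1'G(A_2'\epsilon)\epsilon|^2\le Cd^2\|A_1\|^2\|A_2\|^2 .
$$

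*Proof.* The mean of the vector is $A_1'\sum_jG_j\Sigma A_2e_j$, whose norm is at most $Cd\|A_1\|\|A_2\|$. Its $i$-th entry is $\epsilon'A_2M_i\epsilon$, where $M_i$ has the $d$ rows $e_i'A_1'G_j$. The variance of this entry is at most $C\|A_2M_i\|_F^2\le Cd\|A_1\|^2\|A_2\|^2$. Sum over $i$. ∎

**Lemma B.2.** If $\sqrt n|\bar\alpha-\alpha-R\zeta|=o_p(1)$ and $n\|\hat\Omega-\Omega\|=o_p(p^{-1/2})$, then $\bar\alpha$ has Property O.

*Proof.* The eigenvalues of $n\Omega$ lie in $[1/C_0,C_0]$, so $\|(n\hat\Omega)^{-1}-(n\Omega)^{-1}\|=o_p(p^{-1/2})$. If $n|\alpha|^2=O(p)$, then $\sqrt n|\alpha+R\zeta|=O_p(\sqrt p)$. Expanding the quadratic form gives
$$
\mathscr W(\bar\alpha)-\mathscr W_0=O_p(p)\,o_p(p^{-1/2})+O_p(\sqrt p)\,o_p(1).\qquad∎
$$

**Proof of Theorem 2.1.** By (2.2),
$$
\|(\hat Z'\hat Z)^{-1}\|=O_p(n^{-1}),\qquad n\|(\hat Z'\hat Z)^{-1}-(Z'Z)^{-1}\|=O_p(d/\sqrt n). \tag{B.2}
$$
We have $\hat\xi-\xi-\zeta=F'(P_K\epsilon-\hat Z\zeta)$. Also $P_K\epsilon-\hat Z\zeta=Q\epsilon-P_KV\zeta$ and $\hat Z'Q=V'Q$. Hence
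$$
\hat\xi-\xi-\zeta=(\hat Z'\hat Z)^{-1}V'Q\epsilon-F'P_KV\zeta .
$$
Apply Lemma B.1 with $A_1$ an orthonormal basis of the columns of $K$ and $A_2=\bar F$. This gives $|P_KV\zeta|=O_p(d/\sqrt n)$, so the second term is $O_p(d/n)$.

The $j$-th entry of $V'Q\epsilon$ is $\epsilon'G_j'Q\epsilon$. Since $Q$ is a projection of rank $J-d$, this entry has mean $b_j$ with $|b_j|\le C(J-d)$, and variance at most $C(J-d)$. Thus $|V'Q\epsilon-b|=O_p(d)$, which proves the expansion. The last claim follows from $|b|\le C(J-d)\sqrt d$ and $d/n=o(n^{-1/2})$. ∎

**Proof of Theorem 2.2.** Take $\phi_j=1/D$, $c=D^{-1/2}$, $\alpha=0$ and $\Gamma=I_2$. Then $t=1$, and Lemma A.1 gives admissibility.

The statistic $\mathscr W(\hat\alpha)$ is the difference between the restricted and unrestricted minima of $|P_K(y-Lx)|^2$. In Design I this criterion is the sum of squared residuals in (A.1). Minimize it over $\beta$, $\phi$ and the part of $\mu$ orthogonal to $u$. Up to a constant, what remains at trial values $(\bar c,\bar\alpha)$ is
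$$
\sum_j(Y_{j2}-\sqrt D\,\bar c\,Y_{j1})^2+|T-\sqrt m\,\bar\alpha+s\bar c\,e_1|^2 .
$$
Let $\Upsilon=D\sum_jY_{j1}^2$ and $\hat c=\sqrt D\sum_jY_{j1}Y_{j2}/\Upsilon$. Then
$$
\mathscr W(\hat\alpha)=\sum_{l=2}^pT_l^2+\frac{(T_1+s\hat c)^2}{1+s^2/\Upsilon}.
$$

From (A.1), $Y_{j1}=(s/D+\varepsilon_{j1}-\varepsilon_{j2})/2$ and $Y_{j2}=Y_{j1}+\varepsilon_{j2}$. Since $D^2/m\to0$, we have $\Upsilon=(m/4)\{1+o_p(1)\}$. With $\bar\varepsilon=D^{-1/2}\sum_j\varepsilon_{j2}$,
$$
\Upsilon(\hat c-c)=\sqrt D\sum_jY_{j1}\varepsilon_{j2}=\tfrac12s\bar\varepsilon-\tfrac12D^{3/2}\{1+o_p(1)\}.
$$
Now use $T_1=\varepsilon_{T1}-sc$, $1+s^2/\Upsilon\overset p\to5$ and $5m/n\to1$. We obtain
$$
\mathscr W(\hat\alpha)=\sum_{l=2}^pT_l^2+\Big[\frac{\varepsilon_{T1}+2\bar\varepsilon}{\sqrt5}-2\sqrt{D^3/n}\,\{1+o_p(1)\}+o_p(1)\Big]^2 .
$$
The variables $T_2,\dots,T_p$ and $(\varepsilon_{T1}+2\bar\varepsilon)/\sqrt5$ are independent standard normals. Both claims follow. ∎

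**Proof of Theorem 3.1.** (i) Take $\sigma_0=\sigma_1=1/D$, $c_0=0$, $c_1=a$ and $\Gamma_0=I_2$. Put $t=\sqrt Da$ and $\theta=m/D^2$. The hypotheses give $t\to0$ and $\theta t\to0$. Choose
$$
\Gamma_1=(I_2-tA)(\theta\ell\ell'+I_2)(I_2-tA)'-\theta\ell\ell'=(1+t^2)I_2+\theta\begin{pmatrix}0&-t\\-t&t^2\end{pmatrix}.
$$
Then $\Gamma_1\to I_2$, and with $g=(1,t)'/(1+t^2)$,
$$
\Xi_1(s)-\Xi_0(s)=\theta\,(s^2/m-1)(gg'-\ell\ell').
$$
Since $\|gg'-\ell\ell'\|_F\le Ct$, (A.2) bounds the left side of (A.4) by $C(\theta t)^2D/m\to0$. Lemma A.2 applies.

(ii) Take $\omega=0$ and $\gamma=1$, so that $g=\ell$. Put $\tau=am/D\to0$ and choose
$$
\sigma_0=c_0=0,\quad\Gamma_0=I_2+\tau\ell\ell';\qquad\sigma_1^2=\tau/m,\quad c_1=a,\quad\Gamma_1=I_2 .
$$
Then $c_1=g_1D\sigma_1^2$ and $\Xi_1(s)-\Xi_0(s)=\tau(s^2/m-1)\ell\ell'$. By (A.2), Lemma A.2 applies.

We now verify the remaining claims. In both cases $\tau_n=\max_k\|\Gamma_k-I_2\|\to0$. Call a group in block 1, together with the corresponding group in block 2, a cluster. Set the distance $d_{ij}$ equal to $1/\tau_n$ for distinct units of one cluster, and to $2/\tau_n$ for all other distinct units. Then $\sum_j|\Sigma_{ij}|d_{ij}\le2$. With any diverging bandwidth below $1/\tau_n$, each unit is its own only neighbour. This verifies Assumption 3.4 of GQSZ, with no measurement error.

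The sample form of Assumption 2.3 follows in (i) from (2.2). In (ii), each $W_j$ has rank at most two, so $\mathrm E\|V\|_F^2\le Cd=o(n)$, which suffices. ∎

**Proof of Theorem 4.1.** Let $\mathcal B=\{x:|x-\xi|\le1/(2C_0^2\sqrt d)\}$. Since $\|W(x)\|\le C_0\sqrt d|x|$, we have $\|S(x)^{-1}\|\le2C_0$ on $\mathcal B$. By (B.1), for $x,\bar x\in\mathcal B$,
$$
|\hat b(x)-\hat b(\bar x)|\le C\sqrt d\,J\,\|W(x-\bar x)\|\le Cd^2|x-\bar x| .
$$
By (B.2), the Lipschitz constant of $\mathcal T_1$ on $\mathcal B$ is therefore $O_p(d^2/n)=o_p(1)$.

Let $x_0=\xi+\zeta$. We have $|\zeta|=O_p(\sqrt{d/n})=o_p(d^{-1/2})$. Theorem 2.1 also gives $|\hat\xi-\xi|=o_p(d^{-1/2})$. So $x_0$ and $\hat\xi$ lie in $\mathcal B$ with probability tending to one. By (B.1),
$$
\hat b_j(x_0)-b_j=\operatorname{tr}\{(\hat Q-Q)W_jS(x_0)^{-1}\}+\operatorname{tr}\{QW_jS(x_0)^{-1}G(\zeta)Q\}.
$$
Both $Q$ and $\hat Q-Q$ have rank at most $Cd$. Hence, uniformly in $j$,
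$$
|\hat b_j(x_0)-b_j|\le C\sqrt d\,\big(\|\hat Q-Q\|_F+\|G(\zeta)Q\|_F\big).
$$
The projections $P_Z$ and $P_{\hat Z}$ have equal rank with probability tending to one, and then
$$
\|\hat Q-Q\|_F=\sqrt2\,\|(I-P_Z)(\hat Z-Z)F'\|_F=O_p(d/\sqrt n).
$$
Also $\mathrm E\|G(\zeta)Q\|_F^2\le\|\bar F\|^2\sum_j\|G_jQ\|_F^2\le Cd^2/n$. It follows that $|\hat b(x_0)-b|=O_p(d^2/\sqrt n)=o_p(d)$. Theorem 2.1 now yields
$$
|\mathcal T_1(x_0)-x_0|=O_p(d/n)=o_p(d^{-1/2}).
$$

Consequently, with probability tending to one, $\mathcal T_1$ maps $\mathcal B$ into itself with Lipschitz constant at most $1/2$. The iteration then converges, and $|\tilde\xi-x_0|\le2|\mathcal T_1(x_0)-x_0|=O_p(d/n)$. Property O follows from (B.2) and Lemma B.2. ∎

**Proof of Theorem 4.2.** Take $\sigma_0=\sigma_1=1/D$, $\Gamma_0=\Gamma_1=I_2$, $c_0=-a/2$ and $c_1=a/2$. Then $t_1=-t_0=t$, where $t=\sqrt Da/2\to0$. Because $(I_2-t_kA)(I_2-t_kA)'=(1+t^2)I_2$ for both $k$,
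$$
\Xi_k(s)=\frac{I_2}{1+t^2}+\frac{s^2}{D^2(1+t^2)^2}\begin{pmatrix}1&t_k\\t_k&t^2\end{pmatrix}.
$$
The left side of (A.4) is at most $CDt^2\,\mathrm Es^4/D^4\le C(am/D)^2\to0$. Lemma A.2 applies. ∎

**Proof of Theorem 5.1.** Put $\kappa=d^{3/2}/n\to0$. Here $\epsilon\sim N(0,I_n)$, and we use two published results.

The first is the second-order Stein formula (Bellec and Zhang, 2021). If $\varphi:\mathbb R^n\to\mathbb R^n$ is locally Lipschitz and the right side below is finite, then
$$
\mathrm E\{\epsilon'\varphi(\epsilon)-\operatorname{div}\varphi(\epsilon)\}^2\le\mathrm E|\varphi(\epsilon)|^2+\mathrm E\|\nabla\varphi(\epsilon)\|_F^2 . \tag{B.3}
$$

The second is Theorem 4.1.1 of Tropp (2015). For nonrandom $n\times n$ matrices $M_i$,
$$
\Pr\Big(\Big\|\sum_i\epsilon_iM_i\Big\|\ge x\Big)\le2n\,e^{-x^2/(2\sigma^2)},\qquad \sigma^2=\max\Big(\Big\|\sum_iM_i'M_i\Big\|,\Big\|\sum_iM_iM_i'\Big\|\Big).
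$$
Take $M_i=W(\Phi'e_i)$ for a nonrandom $n\times d$ matrix $\Phi$. For any unit vector $w$,
$$
\sum_i|M_iw|^2=\|[W_1w,\dots,W_dw]\Phi'\|_F^2\le Cd\|\Phi\|^2,
$$
and the same holds for the transposes. Integrating the tail bound gives
$$
\mathrm E\|W(\Phi'\epsilon)\|^2\le Cd\|\Phi\|^2\log n. \tag{B.4}
$$

*Step 1: the first-stage noise has a small square.* Let $N=\bar F'V$. Since $J=d$, we have $F'=(I+N)^{-1}\bar F'$. The $j$-th column of $N$ is $\bar F'G_j\epsilon$. So for any nonrandom matrix $\Theta$ with $d$ columns,
$$
\mathrm E\|\Theta N\|_F^2\le C(d/n)\|\Theta\|_F^2 . \tag{B.5}
$$
In particular $\mathrm E\|N\|_F^2\le Cd^2/n$, a bound that may diverge. However,
$$
N\zeta=\bar F'G(\bar F'\epsilon)\epsilon,\qquad N^2e_j=\bar F'G(\bar F'G_j\epsilon)\epsilon,
$$
and Lemma B.1 gives
$$
\mathrm E|N\zeta|^2\le Cd^2/n^2,\qquad\mathrm E\|N^2\|_F^2\le C\kappa^2 . \tag{B.6}
$$
The event $\mathcal E=\{\|N^2\|_F<1/4\}$ thus has probability tending to one.

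Whenever $\|N^2\|_F\le1/2$, we have $(I+N)^{-1}=(I-N)(I-N^2)^{-1}$. Hence $F'-\bar F'=(N^2-N)(I-N^2)^{-1}\bar F'$, and
$$
\|\Theta(F-\bar F)'\|_F\le Cn^{-1/2}\big(\|\Theta N\|_F+\|\Theta\|\,\|N^2\|_F\big). \tag{B.7}
$$
Taking $\Theta=I$ and $\Theta=R$ gives
$$
\|F-\bar F\|_F=O_p(d/n),\qquad\|F\|_F=O_p(\sqrt{d/n}),\qquad\sqrt n\,\|R(F-\bar F)'\|=O_p\big(\sqrt{pd/n}+\kappa\big). \tag{B.8}
$$

*Step 2: the correction at the true parameter.* Let $\psi=\mathcal T_2(\xi)-\xi=F'\epsilon+F'\sum_jG_jf_j$. We claim that for every nonrandom unit vector $w\in\mathbb R^d$,
$$
\mathrm E\big[1_{\mathcal E}\{w'(\psi-\zeta)\}^2\big]\le C\,(d/n+\kappa^2)/n . \tag{B.9}
$$

Regard $F=K(L'K)^{-1}$ as a function of $\epsilon$. It is smooth on $\{\|N^2\|_F<1\}$, and its derivative in a direction $x$ is $-F[G_1x,\dots,G_dx]'F$. Therefore
$$
\nabla(Fw)=-\sum_jf_j(Fw)'G_j,\qquad\operatorname{div}(Fw)=-w'F'\sum_jG_jf_j,\qquad\|\nabla(Fw)\|_F^2\le Cd\|F\|^2|Fw|^2 .
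$$
Let $\chi=\min\{1,(2-4\|N^2\|_F)_+\}$ and $\varphi=\chi\cdot(F-\bar F)w$, with $\varphi=0$ where $\chi=0$. This function is locally Lipschitz. On the open set $\mathcal E$ we have $\chi=1$, so that
$$
\epsilon'\varphi-\operatorname{div}\varphi=w'(\psi-\zeta).
$$
It suffices to bound the right side of (B.3).

By (B.5)–(B.7), $\mathrm E|\varphi|^2\le C(d/n+\kappa^2)/n$.

The derivative of $N$ in a unit direction has Frobenius norm at most $C\sqrt{d/n}$. Hence $|\nabla\chi|\le C\sqrt{d/n}\,\|N\|_F$ almost everywhere. On the support of $\chi$, (B.7) gives
$$
\|F\|\le Cn^{-1/2}(1+\|N\|_F),\qquad|Fw|+|\bar Fw|\le Cn^{-1/2}(1+|N'w|).
$$
The product rule now yields
$$
\|\nabla\varphi\|_F^2\le C\frac d{n^2}(1+\|N\|_F^2)(1+|N'w|^2).
$$
A centred Gaussian vector $\mathsf g$ satisfies $\mathrm E|\mathsf g|^4\le3(\mathrm E|\mathsf g|^2)^2$. So the Cauchy–Schwarz inequality and (B.5) give
$$
\mathrm E\|\nabla\varphi\|_F^2\le C\frac d{n^2}\Big(1+\frac{d^2}n\Big)=C\,\frac{d/n+\kappa^2}n .
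$$
This proves (B.9).

*Step 3: convergence of the iteration.* We use the seminorm $\|W(\cdot)\|$ and work on $\mathcal E$. Let
$$
\Lambda=\sup_{|x|=1}\|W\{(I+N)^{-1}x\}\| .
$$
Write $(I+N)^{-1}x=(I-N)\bar x$, where $\bar x=(I-N^2)^{-1}x$ has norm at most $2$. The Cauchy–Schwarz inequality gives
$$
\Lambda^2\le4\sum_j\|W_j-W(Ne_j)\|^2.
$$
By (B.4) with $\Phi=G_j'\bar F$, $\mathrm E\|W(Ne_j)\|^2\le Cd\log n/n\le C$. Hence $\Lambda=O_p(\sqrt d)$. Since $\hat\xi-\xi=\zeta-(I+N)^{-1}N\zeta$, (B.4) and (B.6) give
$$
\|W(\hat\xi-\xi)\|\le\|W(\zeta)\|+\Lambda|N\zeta|=O_p\big(\sqrt{d\log n/n}+\kappa\big)=o_p(1).
$$

Let $\mathcal B=\{x:\|W(x-\xi)\|\le1/(2C_0)\}$. For $x,\bar x\in\mathcal B$, (B.1) gives
$$
|h(x)|\le C\sqrt d\,\|F\|_F,\qquad|h(x)-h(\bar x)|\le C\sqrt d\,\|F\|_F\|W(x-\bar x)\|.
$$
Moreover $\|W(F'q)\|\le\Lambda\|\bar F\||q|$ for every $q\in\mathbb R^n$, and $\Lambda\|\bar F\|\sqrt d\,\|F\|_F=O_p(\kappa)$ by (B.8).

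Therefore, with probability tending to one, $\hat\xi\in\mathcal B$, and $\mathcal T_2$ maps $\mathcal B$ into itself and contracts the seminorm by a factor of at most $1/2$. The matrices $W(x)$ then converge along the iteration. Because $\mathcal T_2(x)$ is a continuous function of $W(x)$, the iterates converge to a fixed point $\check\xi\in\mathcal B$.

*Step 4: the error of the fixed point.* Let $\Delta=\check\xi-\xi$ and $q=h(\check\xi)-h(\xi)$. Then
$$
\Delta=\psi+F'q. \tag{B.10}
$$
Let $M$ be the nonrandom matrix of the linear map $x\mapsto\sqrt d\operatorname{vec}\{G(x)\bar F\}$. It satisfies
$$
\|M\|_F^2=d\sum_j\|G_j\bar F\|_F^2\le Cd^3/n=Cn\kappa^2 .
$$
By (B.1), $q=\sum_jW_jS(\check\xi)^{-1}G(\Delta)f_j$. Since $\|G(\Delta)\|\le1/2$, (B.8) gives
$$
|q|\le C\sqrt d\,\|G(\Delta)F\|_F\le C|M\Delta|+C\sqrt d\,\|F-\bar F\|_F=C|M\Delta|+O_p(\kappa).
$$
We have $\mathrm E|M\zeta|^2\le C\kappa^2$. Applying (B.9) to each row of $M$ then shows that $|M\psi|=O_p(\kappa)$. Next, (B.5) and (B.7) with $\Theta=M$ give $\|MF'\|_F=O_p(\kappa)$. Substituting (B.10), we find
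$$
|q|\le O_p(\kappa)+O_p(\kappa)\,|q|.
$$
As $\kappa\to0$, it follows that $|q|=O_p(\kappa)$.

Under (5.2), the last bound in (B.8) is $o_p(p^{-1/2})$. Hence $\sqrt n\|RF'\|=O_p(1)$ and $n\|\hat\Omega-\Omega\|=o_p(p^{-1/2})$. Finally, (B.9) applied to the rows of $R$, together with (B.10), gives
$$
\sqrt n\,|\check\alpha-\alpha-R\zeta|\le\sqrt n\,|R(\psi-\zeta)|+\sqrt n\,\|RF'\|\,|q|=O_p\Big(\sqrt{p\,(d/n+\kappa^2)}\Big)=o_p(1).
$$
Lemma B.2 completes the proof. ∎

**Proof of Theorem 5.2.** In Design II, take
$$
c_1=\frac D{3m},\qquad\omega=\frac{3m}{D^{3/2}},\qquad\gamma=\frac a{c_1}.
$$
The hypotheses make $\omega$ and $\gamma$ bounded, and $t_1=1$. Take $\sigma_0=c_0=0$, $\sigma_1^2=1/m$ and $\Gamma_0=\Gamma_1=I_2$. The null value then has $\lambda=0$, and $\Xi_0(s)=I_2$.

At $t_1=1$ we have $g=(1/3,-2/3)'$, so $c_1=g_1D\sigma_1^2$. The matrix $A$ was chosen so that
$$
(I_2-A)(I_2-A)'=\begin{pmatrix}2&-1/2\\-1/2&5/4\end{pmatrix}=I_2+\ell\ell' .
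$$
Consequently $\Xi_1(s)=I_2+(s^2/m-1)gg'$. By (A.2), the left side of (A.4) is at most $CD/m\to0$. Lemma A.2 applies. ∎

**Proof of Corollary 5.1.** Part (i) follows from Theorem 2.1 in the first row of the table, and from Theorems 4.1 and 5.1 in the second. The test rejects when the estimate has length greater than $a/2$.

For (ii), choose powers of four with $D\asymp n^\varrho$. The second column follows from Theorems 3.1(ii) and 5.2. Every design in the second column also belongs to the first. So in the first column only two ranges remain: $1/3<\varrho\le1/2$ in the first row, and $1/2<\varrho\le2/3$ in the second. These are covered by Theorems 3.1(i) and 4.2, respectively. ∎
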